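\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}
\title{A Convexity Dichotomy and Score Uniqueness for\\ Full Conformal Predictive Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A full conformal predictive system turns the rank of a candidate response into an exactly calibrated predictive distribution, using every observation for both fitting and calibration. This requires the rank to be monotone in the candidate. Among penalized regression methods, a score with that property was known for least squares and kernel ridge regression. This paper determines when such a score exists and which score it must be. For penalized least squares, a score that respects residual signs and has monotone ranks exists if and only if the penalty is convex. The positive half holds for every coercive convex residual loss, including nondifferentiable ones, and covers the lasso and quantile, Huber, and support vector regression. The score is a signed change in the optimal training objective. Under mild regularity, and up to tie-breaking, it gives the only ordering of residual curves that works for all convex penalties. With independent additive noise, the Cram\'er--von Mises distance to the true conditional distribution is at most a constant times the in-sample estimation error, plus $(6(n+1))^{-1/2}$. This bound needs no condition on the dimension, the design, or the stability of the fit.
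\end{abstract}

\section{Introduction}

A full conformal transducer appends a candidate response $t$ to the training sample, scores all $n+1$ observations symmetrically, and reports the normalized rank of the candidate. Under exchangeability, its value at the true response is exactly uniform. If the rank is nondecreasing in $t$, the transducer can be read as a distribution function, called a conformal predictive distribution \citep{vovk2019lspm}. Calibration holds for every score. Monotonicity does not, because raising $t$ changes the fitted model and can make a training score overtake the candidate score.

This happens even in linear models. With ordinary or deleted residuals, monotonicity can fail at high-leverage points. Studentized residuals repair it for least squares \citep{vovk2019lspm} and kernel ridge regression \citep{vovk2018kernels}, by arguments that need the fit to be linear in the responses. Nearest-neighbor and histogram constructions are also available \citep{vovk2019universal}. \citet{vovk2020efficient} observe that full systems can be computed efficiently only for a narrow class of algorithms. They propose split systems, which withhold data from the fit, and cross-conformal systems, which lose the calibration guarantee. \citet{allen2025insample,allen2025residual} avoid the monotonicity requirement by taking envelopes over all candidate responses. The resulting band contains a calibrated forecast, but need not have the thickness $1/(n+1)$ of a conformal predictive distribution. Which regression methods admit a monotone full conformal transducer has, to our knowledge, remained open, even for the lasso.

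This paper answers the question for penalized least squares, among scores that respect the signs of the residuals. There are three results. The first is a dichotomy: a monotone transducer exists for every convex penalty (Theorem~\ref{thm:existence}) and for no other (Theorem~\ref{thm:dichotomy}). The second is that the score is essentially forced. A rule that reads only the residual curve of an observation, and works for all convex penalties, must order observations by the signed area under that curve (Theorem~\ref{thm:unique}). The third is that the resulting distribution converges to the true conditional distribution at the in-sample rate of the point estimator (Theorem~\ref{thm:accuracy}). The efficiency theorems of \citet{burnaev2014} and \citet{vovk2019lspm} identify limit laws in Gaussian linear models of fixed dimension. The bound here is nonasymptotic and applies to every convex penalty and every design distribution.

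Prediction sets, which do not require a monotone rank, have been studied for wider classes of methods. Examples include oracle comparisons under stability \citep{lei2018}, the lasso homotopy \citep{lei2019}, root finding \citep{ndiaye2023}, and tournament corrections \citep{bhattacharyya2026}. Several ingredients below come from earlier work. The change in an optimal objective on deleting a case is a classical outlier diagnostic \citep{cook1982,williams1987}. For energy scores without covariates, \citet[Theorem~1]{feng2026} reduces leave-one-out comparisons to convex sublevel sets that contain a common minimizer; Theorem~\ref{thm:existence}(i) applies that argument to a training objective. The uniqueness proof uses Moreau envelopes \citep{moreau1965} and smooth convex interpolation \citep{taylor2017,azagra2017}.

Section~\ref{sec:gap} defines the score and proves monotonicity, and Section~\ref{sec:jumps} locates the jumps of the distribution. Sections~\ref{sec:necessity} and~\ref{sec:unique} prove the necessity of convexity and the uniqueness of the score. Section~\ref{sec:accuracy} gives the error bound. Sections~\ref{sec:scope} and~\ref{sec:discussion} cover limitations and interpretation. Appendix~\ref{app:ties} treats ties for nondifferentiable losses, and Appendix~\ref{app:convex} proves three convex-analytic lemmas.

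\section{Signed Objective Gaps and Monotone Ranks}
\label{sec:gap}

Let $n\ge1$ and $N=n+1$. Fix a training sample $S$ of observations $z_i=(x_i,y_i)\in\mathcal X\times\R$, $i\le n$, and a test object $x$. For a candidate $t$, put $z_N=(x,t)$. Samples are multisets, and $+$ and $-$ denote insertion and deletion. A \emph{score} assigns to each $z_i$ a number $\alpha_i(t)$ by one fixed function of $z_i$ and the multiset of the other $n$ observations. Its transducer is
\[
Q(t,\tau)=\frac{\#\{i\le N:\alpha_i(t)<\alpha_N(t)\}+\tau\,\#\{i\le N:\alpha_i(t)=\alpha_N(t)\}}{N},
\qquad 0\le\tau\le1.
\]
For exchangeable observations and an independent uniform $\tau$, the variable $Q(Y_N,\tau)$ is uniform on $[0,1]$. Call the transducer \emph{monotone} if $Q(\cdot,\tau)$ is nondecreasing for all $S$, $x$, and $\tau$. A monotone transducer is a \emph{conformal predictive system} if also $Q(-\infty,0)=0$ and $Q(+\infty,1)=1$ \citep{vovk2019lspm}.

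Let $\Theta$ be a real vector space, and let $f_\theta(x)$ be linear in $\theta\in\Theta$. Let $\psi:\R\to[0,\infty)$ be convex, with $\psi(0)=0$, and coercive, meaning that $\psi(r)\to\infty$ as $|r|\to\infty$. For a penalty $R:\Theta\to[0,\infty]$ that is not identically infinite, define
\[
L_S(\theta)=\sum_{(x',y')\in S}\psi\bigl(y'-f_\theta(x')\bigr)+R(\theta),
\qquad
V(S)=\min_\theta L_S(\theta).
\]
Throughout, the minimum is assumed to be attained for every finite sample, and $V$ is assumed measurable. Minimizers need not be unique. \emph{Least squares} means $\psi(r)=r^2/2$. An \emph{ordinary} residual of an observation is computed from a minimizer on the sample containing it. A \emph{deleted} residual is computed from a minimizer on the sample without it.

\paragraph{Studentization fails for the lasso.}
The natural extension of the known score divides the ordinary residual by $\sqrt{1-h_i}$, where $h_i=\partial\widehat y_i/\partial y_i$ is the local leverage. Take least squares with
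\[
f_\theta(x)=\theta x,\qquad R(\theta)=7|\theta|,\qquad S=\{(2,2)\},\qquad x=1.
\]
For $-11<t<3$ the augmented fit is $\theta=0$, and both leverages vanish. For $t>3$ it is $\theta=(t-3)/5$, with $h_1=4/5$ and $h_2=1/5$. Hence
\[
\alpha_2(t)-\alpha_1(t)=
\begin{cases}
t-2,&-11<t<3,\\
\frac4{\sqrt5}\left(t-\frac{29}8\right),&t>3.
\end{cases}
\]
As $t$ passes $2$, $3$, and $29/8$, the function $Q(t,1/2)$ takes the values $\frac14,\frac34,\frac14,\frac34$ in turn. It is not a distribution function.

\medskip
The remedy is to use more than the local behavior of the fit. The \emph{profile} of an observation $(x',y')$ against a sample $S'$ is
\[
\phi(v)=V\bigl(S'+(x',y'+v)\bigr)-V(S').
\]
It is finite and nonnegative, and it vanishes at $v=f_\theta(x')-y'$ for each minimizer $\theta$ of $L_{S'}$. If $R$ is convex, then $\phi$ is convex, being a partial minimum of a jointly convex function. In that case define
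\[
g(\phi)=\inf_{v\ge0}\phi(v)-\inf_{v\le0}\phi(v),
\qquad
\kappa(\phi)=\frac{\phi'_+(0)+\phi'_-(0)}{|\phi'_+(0)|+|\phi'_-(0)|},
\]
where $\phi'_\pm$ are one-sided derivatives and $0/0=0$. The \emph{signed gap} $g$ has magnitude $\phi(0)$. It is positive when all zeros of $\phi$ are negative, and negative when all are positive. The \emph{signed-gap score} is
\begin{equation}
\label{eq:score}
\alpha=g(\phi)+\kappa(\phi).
\end{equation}
When $g\ne0$ we have $\kappa=\sgn g$. Thus \eqref{eq:score} orders observations by $g$, and $\kappa$ serves only to break ties at $g=0$.

If $r$ is an ordinary residual of the observation, then $\phi(v)\le\phi(0)+\psi(r+v)-\psi(r)$, with equality at $v=0$. For differentiable $\psi$, convexity of $\phi$ therefore gives
\begin{equation}
\label{eq:derivative}
\phi'(0)=\psi'(r),
\end{equation}
and $\kappa=\sgn g$ in all cases.

Write $g_i(t)$ for the signed gap of $z_i$ against the other $n$ observations. For $j\le n$, put
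\[
\chi_j(t)=\sgn\bigl(\alpha_N(t)-\alpha_j(t)\bigr),
\qquad
G_j(t)=V\bigl(S-z_j+(x,t)\bigr),
\qquad
I_j=\{t:G_j(t)\le V(S)\},
\]
and let $M=\{t:V(S+(x,t))=V(S)\}$. The set $M$ contains every point prediction at $x$.

\begin{theorem}[Monotone ranks for every convex problem]
\label{thm:existence}
Let $R$ be convex, and use the signed-gap score. Then:
\begin{enumerate}[label=(\roman*)]
\item $|g_N(t)|-|g_j(t)|=G_j(t)-V(S)$, and each $I_j$ is a closed interval containing the nonempty closed interval $M$;
\item each $\chi_j$ is nondecreasing, and equals $-1$ to the left of $I_j$ and $1$ to its right;
\item the transducer is monotone, and it has the limits required of a conformal predictive system whenever all $I_j$ are bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $j$, write $V=V(S)$, and consider the finite convex function
\[
W(u,t)=V\bigl(S-z_j+(x_j,y_j+u)+(x,t)\bigr).
\]
Then $G_j(t)=\min_uW(u,t)$, $V=\min_tW(0,t)$, and $M$ is the set of minimizers of $W(0,\cdot)$. Subtracting $|g_j(t)|=W(0,t)-G_j(t)$ from $|g_N(t)|=W(0,t)-V$ gives the identity in (i). The function $G_j$ is convex, and $G_j(t)\le W(0,t)=V$ on $M$. This proves (i).

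For (ii), note that $g_N$ is negative to the left of $M$ and positive to its right. Outside $I_j$ we have $|g_N|>|g_j|$, so $\chi_j=\sgn g_N$ has the stated values. Replacing $W(u,t)$ by $W(-u,-t)$ replaces $\chi_j(t)$ by $-\chi_j(-t)$, and so preserves the claim. Call this operation reflection. There are two cases on $I_j$.

\emph{Case 1: $\inf G_j<V$.} The nonempty convex set $\{W<V\}$ misses the line $u=0$. By reflection, assume it lies in $\{u<0\}$. In the interior of $I_j$ we have $G_j(t)<V$, so all minimizers of $W(\cdot,t)$ are negative. There $g_j(t)>|g_N(t)|$ and $\chi_j(t)=-1$. Any value at the right endpoint of $I_j$ is now compatible with monotonicity. It remains to show that $\chi_j(a)=-1$ at a finite left endpoint $a$.

Since $M\subseteq I_j$, we have $g_N(a)\le0$. The function
\[
g_j(t)=\inf_{u\ge0}W(u,t)-\inf_{u\le0}W(u,t)
\]
is a difference of finite convex functions, so it is continuous and $g_j(a)\ge0$. Hence $\chi_j(a)=-1$ unless both gaps vanish. For differentiable $\psi$ they cannot both vanish: both partial derivatives of $W$ would be zero at $(0,a)$, making $V$ the global minimum of $W$. For general $\psi$, Lemma~\ref{lem:ties}(a) in Appendix~\ref{app:ties} gives $\chi_j(a)=-1$.

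\emph{Case 2: $\inf G_j=V$.} Now $|g_j|=|g_N|$ on $I_j$. The set $K=\{W=V\}$ of global minimizers is convex and projects onto $I_j$. Let $I^-$ and $I^+$ be the parts of $I_j$ to the left and right of $M$. The part of $K$ over $I^+$ is convex and misses $u=0$, so $g_j$ has constant sign on $I^+$. Thus $\chi_j$ is identically $0$ or identically $1$ on $I^+$. Likewise it is identically $0$ or identically $-1$ on $I^-$. For differentiable $\psi$ we have $\chi_j=0$ on $M$, which finishes the case. For general $\psi$, Lemma~\ref{lem:ties}(b) shows that $\chi_j$ is nondecreasing on $M$ and lies between its values on $I^-$ and $I^+$.

For (iii), $NQ(t,\tau)-\tau$ is a sum over $j\le n$ of terms equal to $0$, $\tau$, or $1$ according as $\chi_j(t)$ is $-1$, $0$, or $1$. Both claims follow from (ii).
\end{proof}

The standard sufficient condition for monotonicity asks each difference $\alpha_N-\alpha_j$ to be increasing \citep[Lemma~1]{vovk2018kernels}. The proof above controls only its sign. The reason this is possible is that a training gap cannot change sign while it exceeds the candidate gap in magnitude.

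\section{Ridge, Lasso, and the Jump Representation}
\label{sec:jumps}

For least squares with a ridge or kernel ridge penalty, the profile is $\phi(v)=\frac12(1-h)(e+v)^2$, where $e$ is the deleted residual and $h$ the leverage. The signed gap is then an increasing function of the studentized residual $e\sqrt{1-h}$. Theorem~\ref{thm:existence} therefore contains the studentized systems of \citet{vovk2018kernels,vovk2019lspm}.

By coercivity of $\psi$, the interval $I_j$ is bounded whenever $f_\theta(x)$ is bounded on $\{L_{S-z_j}\le V(S)\}$. This holds on every sample for the lasso, elastic net, group lasso, nuclear norm, and reproducing-kernel norm penalties. It also holds with an unpenalized intercept if $n\ge2$. Each of these penalties thus yields a conformal predictive system with the squared, Huber, pinball, or $\epsilon$-insensitive loss.

Call $j$ \emph{regular} if $V(S-z_j)<V(S)$ or $I_j$ is a single point. If $V(S-z_j)=V(S)$, then $I_j$ is the set of minimizers of $G_j$. Hence $j$ is regular whenever $\psi$ vanishes only at zero and all minimizers of $L_{S-z_j}$ agree at $x$. Let $e_j$ be a deleted residual of $z_j$ within $S$, and set
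\[
C_j=\sup I_j\ \text{ if }e_j>0,
\qquad
C_j=\inf I_j\ \text{ otherwise}.
\]

\begin{corollary}[One convex program per jump]
\label{cor:jumps}
If $R$ is convex and all $j$ are regular, then
\[
Q(t,\tau)=\frac{\tau+\#\{j:C_j<t\}}{N}
\qquad\text{for }t\notin\{C_1,\ldots,C_n\}.
\]
Each $C_j$ is the supremum or infimum of $t$ over the convex set
\[
\bigl\{(\theta,t):L_{S-z_j}(\theta)+\psi\bigl(t-f_\theta(x)\bigr)\le V(S)\bigr\}.
\]
\end{corollary}

\begin{proof}
If $I_j$ is a point, then $\chi_j$ changes from $-1$ to $1$ there. Otherwise let $\theta$ be the minimizer defining $e_j$. Then $W(-e_j,f_\theta(x))=V(S-z_j)<V(S)$, so Case~1 applies and $e_j\ne0$. The set $\{W<V\}$ lies in $\{u<0\}$ exactly when $e_j>0$. Thus $\chi_j$ changes from $-1$ to $1$ at $C_j$. The displayed set projects onto $I_j$.
\end{proof}

The predictive quantiles are the order statistics of the $C_j$, and $Q(t,1)-Q(t,0)=1/N$ between jumps. In the lasso example, $V(S)=2$ and $G_1(t)=t^2/2$ for $|t|\le7$. Hence $I_1=[-2,2]$, and there is a single jump at $C_1=2$.

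\section{Why Convexity Cannot Be Dropped}
\label{sec:necessity}

Consider least squares with $\mathcal X=\Theta=\R^d$, $f_\theta(x)=\langle\theta,x\rangle$, and a lower semicontinuous penalty. An impossibility result must tie the score to the regression method, since the score $\alpha_i=y_i$ ignores the method and is always monotone. A weak link is enough. Say that a score \emph{respects residual signs} if $\alpha_i>\alpha_j$ whenever all ordinary and deleted residuals of $z_i$ are positive and all those of $z_j$ are negative. Ordinary residuals, deleted residuals, and their combinations with arbitrary positive data-dependent weights all qualify.

\begin{lemma}[A tilt with two minimizers]
\label{lem:tilt}
If $R$ is not convex, there are $\eta>0$ and $v\in\R^d$ such that
$L_0(\theta)=R(\theta)+\frac\eta2\|\theta\|^2-\langle v,\theta\rangle$
has more than one minimizer.
\end{lemma}

This is a standard consequence of conjugate duality, proved in Appendix~\ref{app:convex}.

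\begin{theorem}[Convexity dichotomy]
\label{thm:dichotomy}
Fix $n>3d$. There is a score that respects residual signs and has a monotone transducer if and only if $R$ is convex. If $R$ is not convex, then for every score that respects residual signs there are $S$, $x$, and $t<t'$ with
\[
Q(t,0)\ge\frac{\lfloor(N-d)/2\rfloor}{N}>\frac dN\ge Q(t',0).
\]
\end{theorem}

\begin{proof}
For convex $R$, equation \eqref{eq:derivative} shows that the signed gap has the sign of the ordinary residual, and Theorem~\ref{thm:existence} applies.

Suppose $R$ is not convex. Take $L_0$ from Lemma~\ref{lem:tilt}, and let $K$ be its compact set of minimizers. After relabeling coordinates, the extreme values of $\theta_1$ on $K$ are $m-\omega$ and $m+\omega$, with $\omega>0$. Let $\mathbf e_1,\ldots,\mathbf e_d$ be the coordinate vectors. For small $\varepsilon>0$, a sign $s\in\{-1,1\}$, and $w\in\R$, define the \emph{probe}
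\[
z(s,w)=(s\varepsilon\mathbf e_1,\ s\varepsilon w).
\]
Its residual is $s\varepsilon(w-\theta_1)$ and its loss is $\varepsilon^2(\theta_1-w)^2/2$.

Form a sample $S^*$ of size $N$ as follows. Take $N-d$ probes $z(s,m+s\omega/4)$, with at least $k=\lfloor(N-d)/2\rfloor$ of each sign. Add $d$ observations with objects
\[
\sqrt{\eta-(N-d)\varepsilon^2}\,\mathbf e_1,\quad\sqrt\eta\,\mathbf e_2,\quad\ldots,\quad\sqrt\eta\,\mathbf e_d,
\]
and choose their responses so that $\sum_{i\le N}y_ix_i=v$. Since $\sum_{i\le N}x_ix_i^\top=\eta I$, the objective $L_{S^*}$ equals $L_0$ up to a constant.

Replace one probe of sign $s$ by $z(s,m-s\omega/2)$. For either sign, this lowers its response by $3\varepsilon\omega/4$. Up to constants, the objectives of the modified sample and of the relevant deletions have the form $L_0(\theta)+\varepsilon^2\pi(\theta_1-m)$, where
\[
\pi(u)=
\begin{cases}
\frac34s\omega u,&\text{with no deletion},\\[1mm]
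-\frac12u^2+\frac14s\omega u,&\text{with the modified probe deleted},\\[1mm]
-\frac12u^2+\frac12s\omega u,&\text{with a probe of sign $-s$ deleted}.
\end{cases}
\]
Each $\pi$ is concave and satisfies $\pi(-s\omega)<\pi(s\omega)$. Its only minimizer on $[-\omega,\omega]$ is therefore $-s\omega$.

Let $\theta^\varepsilon$ minimize one of these objectives. Comparison with a point of $K$ whose first coordinate is $m-s\omega$ gives
\[
0\le L_0(\theta^\varepsilon)-\min L_0\le\varepsilon^2\bigl[\pi(-s\omega)-\pi(\theta_1^\varepsilon-m)\bigr].
\]
Since $L_0$ grows at least quadratically, $\theta^\varepsilon$ stays bounded as $\varepsilon\downarrow0$. Every limit point $\theta$ lies in $K$, by lower semicontinuity, and satisfies $\pi(\theta_1-m)\le\pi(-s\omega)$. Hence $\theta_1^\varepsilon\to m-s\omega$, for every choice of minimizers.

After division by $\varepsilon$, the ordinary and deleted residuals of the modified probe thus tend to $\omega/2$. Those of each probe of sign $-s$ tend to $-3\omega/4$. Fix $\varepsilon$ small enough that these signs hold for both values of $s$. Whichever probe is lowered, its score then exceeds at least $k$ other scores.

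Finally, let $z_i$ have the smallest score among the probes of the unmodified sample $S^*$. At most $d$ scores lie strictly below it. With training sample $S^*-z_i$ and test object $x_i$,
\[
Q(y_i-3\varepsilon\omega/4,\,0)\ge k/N,
\qquad
Q(y_i,0)\le d/N.
\]
The condition $n>3d$ gives $k>d$.
\end{proof}

The theorem applies, for example, to best subset selection, $\ell_q$ penalties with $q<1$, and nontrivial rank constraints. For fixed $d$ the forced decrease tends to $1/2$ as $n$ grows, so it cannot be attributed to the handling of a few ties.

\section{Uniqueness of the Score}
\label{sec:unique}

\subsection{Profile rules}

Return to a general parameter space, with least squares and convex penalties. Every profile belongs to the class $\mathcal P$ of convex functions $\phi:\R\to[0,\infty)$ that attain zero and satisfy $\Lip(\phi')\le1$. By \eqref{eq:derivative}, $\phi'$ is the \emph{residual curve}: $\phi'(v)$ is the ordinary residual after the observation's own response is moved by $v$.

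A \emph{profile rule} is a map $A:\mathcal P\to\R$ with $\sgn A(\phi)=\sgn\phi'(0)$. The three classical scores are profile rules. The ordinary residual is $\phi'(0)$, the deleted residual is minus the zero of $\phi$ nearest the origin, and the studentized residual is $\phi'(0)/\sqrt{\phi''(0)}$ where that ratio is defined. The signed gap is the signed area under $\phi'$ between its nearest zero and the origin. Call a rule \emph{universal for $n$} if its transducer is monotone for every convex least-squares problem with $n$ training observations.

\begin{theorem}[Only the signed gap is universal]
\label{thm:unique}
Let $A$ be universal for some $n\ge1$. Then
\[
g(\phi_1)<g(\phi_2)\quad\Longrightarrow\quad A(\phi_1)<A(\phi_2)
\]
for all coercive $\phi_1,\phi_2\in\mathcal P$ with $\Lip(\phi_i')<1$. If also $A(\phi(\lambda\,\cdot))\to A(\phi)$ as $\lambda\uparrow1$ for each $\phi$, the implication holds for all coercive $\phi_1,\phi_2\in\mathcal P$.
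\end{theorem}

The condition $\Lip(\phi')<1$ says that the local leverage is bounded away from zero. The first assertion assumes no continuity of $A$.

\subsection{Two constructions}

The first lemma turns a prescribed value function into a regression problem. The second places two prescribed profiles in one value function. Both are proved in Appendix~\ref{app:convex}.

\begin{lemma}[Realization]
\label{lem:realize}
Let $W_0:\R^k\to[0,\infty)$ be convex and coercive, let $P:\R^N\to\R^k$ be linear, and suppose $W=W_0\circ P$ has a $1$-Lipschitz gradient. There is a convex least-squares problem on $\mathcal X=\{1,\ldots,N\}$, with all minima attained, such that
$V(\{(i,y_i):i\le N\})=W(y)$ for every $y\in\R^N$.
\end{lemma}

In this problem, the profile of observation $i$ is the restriction of $W$ to the $i$th coordinate line through $y$, minus its minimum on that line.

\begin{lemma}[Coupling two profiles]
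\label{lem:couple}
Let $\phi_1,\phi_2\in\mathcal P$ be coercive, with $0<g(\phi_1)<g(\phi_2)$. There is a coercive convex $W_0:\R^2\to[0,\infty)$ with Lipschitz gradient such that $W_0(\cdot,0)-\phi_1$ and $W_0(0,\cdot)-\phi_2$ are constant, and
\[
\partial_1W_0(0,t_0)=0<\partial_2W_0(0,t_0)\qquad\text{for some }t_0<0.
\]
\end{lemma}

\subsection{Dilation invariance and ordering}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Define $\chi_j$ from the scores of $A$. Since $Q(t,1/2)=\frac12+\frac1{2N}\sum_j\chi_j(t)$, universality makes $\sum_j\chi_j$ nondecreasing in every problem supplied by Lemma~\ref{lem:realize}. All training responses below are zero.

We first show that each $\phi$ covered by the theorem satisfies
\begin{equation}
\label{eq:dilation}
A(\phi(\varepsilon\,\cdot))=A(\phi)\qquad\text{for all sufficiently small }\varepsilon>0.
\end{equation}
Suppose $\Lip(\phi')<1$, and take $\varepsilon$ with $(1+n\varepsilon^2)\Lip(\phi')\le1$. Realize
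\[
W(y)=\phi\bigl(y_1+\varepsilon(y_2+\cdots+y_N)\bigr).
\]
When the argument of $\phi$ is $s$, observation $1$ has profile $\phi(s+\cdot)$ and all others have profile $\phi(s+\varepsilon\,\cdot)$. Let
\[
D(s)=\sgn\bigl[A(\phi(s+\cdot))-A(\phi(s+\varepsilon\,\cdot))\bigr].
\]
With test object $1$ we have $\sum_j\chi_j(t)=nD(t)$. With test object $2$ we have $\sum_j\chi_j(t)=-D(\varepsilon t)$. Hence $D$ is both nondecreasing and nonincreasing. At a zero of $\phi$ both scores vanish, so $D\equiv0$, and $D(0)=0$ is \eqref{eq:dilation}.

If $\Lip(\phi')=1$, apply this result to $\phi(\lambda\,\cdot)$ with $0<\lambda<1$. It gives $A(\phi(\lambda\,\cdot))=A(\phi(\varepsilon\,\cdot))$ for all small $\varepsilon$. This common value does not depend on $\lambda$, and the continuity hypothesis identifies it with $A(\phi)$.

Now suppose $0<g(\phi_1)<g(\phi_2)$, and take $W_0$ from Lemma~\ref{lem:couple}. For small $\varepsilon$, realize
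\[
W(y)=W_0\bigl(\varepsilon(y_1+\cdots+y_n),\ \varepsilon y_N\bigr),
\]
with test object $N$. At $t=t_0/\varepsilon<0$, all training scores vanish and the candidate score is positive. Thus $\sum_j\chi_j=n$ there, and by monotonicity also at $t=0$. At $t=0$ the training profiles are $\phi_1(\varepsilon\,\cdot)$ and the candidate profile is $\phi_2(\varepsilon\,\cdot)$. Equation \eqref{eq:dilation} gives $A(\phi_1)<A(\phi_2)$.

If both gaps are negative, apply the same argument to the rule $\phi\mapsto-A(\phi(-\,\cdot))$. That rule is universal, as is seen by negating responses and parameters. The remaining cases follow from $\sgn A=\sgn g$.
\end{proof}

\section{Finite-Sample Accuracy}
\label{sec:accuracy}

Calibration alone does not make a predictive distribution informative. To measure accuracy, suppose the observations are i.i.d.\ with
\[
Y_i=f^*(X_i)+\xi_i,
\]
where $\xi_i$ is independent of $X_i$ and has a $B$-Lipschitz distribution function $F$. Assume $\beta=\min\{F(0),1-F(0)\}>0$. The true conditional distribution function of $Y_N$ is $F^*(t)=F(t-f^*(X_N))$. Let $\widehat f$ be any measurable choice of fit on all $N$ observations. With $\tau$ independent and uniform, define
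\[
\rho^2=\E\int\bigl(Q(t,\tau)-F^*(t)\bigr)^2\,dF^*(t),
\qquad
\Delta^2=\E\,\frac1N\sum_{i=1}^N\min\bigl\{1,\ B^2(\widehat f(X_i)-f^*(X_i))^2\bigr\}.
\]
The quantity $\Delta$ involves the fit only at its own training objects.

\begin{theorem}[In-sample error controls the predictive distribution]
\label{thm:accuracy}
Let $R$ be convex, and suppose $\psi$ vanishes only at zero. The signed-gap transducer satisfies
\[
\rho\le2\sqrt{1+3\beta^{-3}}\;\Delta+\frac1{\sqrt{6N}},
\qquad
\E\sup_t|Q(t,\tau)-F^*(t)|\le(3\rho^2)^{1/3}.
\]
In particular, $\rho\le10\Delta+(6N)^{-1/2}$ when the noise has median zero.
\end{theorem}

\begin{proof}
Let $S^+$ be the sample of all $N$ observations, and let $g_i$ be the signed gaps in $S^+$. The predictions at $X_i$ of the minimizers of $L_{S^+-z_i}$ form the closed interval on which $t\mapsto V(S^+-z_i+(X_i,t))$ is minimal. Write its point nearest to $f^*(X_i)$ as $f^*(X_i)+c_i$. Then $c_i$ is independent of $\xi_i$. Put $m_i=\widehat f(X_i)-f^*(X_i)$. The loss is strictly monotone and unbounded on each half-line, so there is a unique $T_i$ with the sign of $g_i$ and $\psi(T_i)=|g_i|$. It is a nondecreasing function of the score $\alpha_i$.

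\emph{Step 1: $T_i$ lies between two residuals.} Comparing the minimizers with and without $z_i$ gives
\[
\psi(\xi_i-m_i)\le|g_i|\le\psi(\xi_i-c_i).
\]
If $g_i>0$, every deleted residual is positive, and so $\xi_i-m_i\le T_i\le\xi_i-c_i$. If $g_i<0$, the reverse inequalities hold. If $g_i=0$, then $T_i=0=\xi_i-m_i$. In every case
\begin{equation}
\label{eq:between}
|T_i-\xi_i|\le\max\{|m_i|,|c_i|\}.
\end{equation}

\emph{Step 2: the in-sample error controls the deleted error.} We claim that $m_i\ge\min\{c_i,\xi_i\}$. Otherwise, move the fitted parameter slightly toward the deleted minimizer that defines $c_i$. By convexity this does not increase $L_{S^+-z_i}$, and it strictly decreases the loss at $z_i$, contradicting optimality.

Condition on $c_i$, suppose $c_i>0$, and put $\gamma=\min\{1,Bc_i\}$. Since $\mathbb P(B\xi_i>s)\ge\beta-s$ for $s\ge0$,
\[
\E\bigl[\min\{1,B^2m_i^2\}\mid c_i\bigr]
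\ge\int_0^\gamma2s\,\mathbb P(B\xi_i>s)\,ds
\ge\int_0^{\beta\gamma}2s(\beta-s)\,ds
\ge\frac{\beta^3\gamma^2}3.
\]
The case $c_i<0$ is symmetric. With $U_i=F(\xi_i)$, inequality \eqref{eq:between} now yields
\begin{equation}
\label{eq:score-error}
\E\,\frac1N\sum_{i=1}^N\bigl(F(T_i)-U_i\bigr)^2\le(1+3\beta^{-3})\Delta^2.
\end{equation}

\emph{Step 3: from scores to ranks.} Sort the indices by increasing score, breaking ties uniformly at random. For $s\in(0,1]$, let $i(s)$ be the index in position $\lceil Ns\rceil$. Let $s$ be uniform. Given the data and $i(s)=i$, the variable $s$ is uniform between $\#\{l:\alpha_l<\alpha_i\}/N$ and $\#\{l:\alpha_l\le\alpha_i\}/N$. This is also the law of the transducer with $z_i$ as the test observation. By exchangeability,
\[
\rho^2=\E\bigl(Q(Y_N,\tau)-U_N\bigr)^2=\|s-U_{i(s)}\|^2,
\]
where $\|\cdot\|$ is the $L^2$ norm over all the randomness.

Let $U^\uparrow(s)$ be the $\lceil Ns\rceil$th smallest of the $U_i$. Then
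\[
\rho\le\|s-U^\uparrow(s)\|+\|U^\uparrow(s)-F(T_{i(s)})\|+\|F(T_{i(s)})-U_{i(s)}\|.
\]
The square of the last term is the left side of \eqref{eq:score-error}. The middle term is at most the last, because $F(T_{i(s)})$ is nondecreasing in $s$ and the sorted matching of two lists minimizes their squared distance. For the first term, let $F_N$ be the empirical distribution function of the independent uniform variables $U_i$. The usual Cram\'er--von Mises identity gives
\[
\int_0^1\bigl(s-U^\uparrow(s)\bigr)^2ds
=\frac1{12N^2}+\frac1N\sum_{k=1}^N\Bigl(U_{(k)}-\frac{2k-1}{2N}\Bigr)^2
=\int_0^1\bigl(F_N(u)-u\bigr)^2du.
\]
Its expectation is $\int_0^1u(1-u)\,du/N=1/(6N)$. This proves the bound on $\rho$.

\emph{Step 4: the uniform bound.} Let $H:\R\to[0,1]$ be nondecreasing, and suppose $H(t_0)-F^*(t_0)=\delta>0$. Integrating over the $t>t_0$ with $F^*(t)\le H(t_0)$ gives $\int(H-F^*)^2dF^*\ge\delta^3/3$. A negative deviation is treated in the same way, so
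\begin{equation}
\label{eq:sup}
\sup_t|H(t)-F^*(t)|^3\le3\int(H-F^*)^2\,dF^*.
\end{equation}
By Theorem~\ref{thm:existence} this applies to $H=Q(\cdot,\tau)$. Jensen's inequality completes the proof.
\end{proof}

\paragraph{Gaussian noise.}
For $\xi_i\sim\mathcal N(0,\sigma^2)$ we have $\beta=1/2$ and $10B<4/\sigma$. Suppose $f^*(x)=\langle\theta^*,x\rangle$ on $\R^d$. Unpenalized least squares has mean in-sample squared error at most $\sigma^2d/N$, so
\[
\rho\le4\sqrt{d/N}+(6N)^{-1/2}
\]
for every design distribution. Next, consider least squares over an $\ell_1$ ball of radius $b\ge\|\theta^*\|_1$, with $\|X_i\|_\infty\le1$ and design matrix $\mathbf X$. The projection inequality gives
\[
\E\|\mathbf X(\widehat\theta-\theta^*)\|^2
\le\E\langle\xi,\mathbf X(\widehat\theta-\theta^*)\rangle
\le b\,\E\|\mathbf X^\top\xi\|_\infty
\le b\sigma\sqrt{2N\log(2d)},
\]
and therefore
\[
\rho\le4\sqrt{b/\sigma}\,\bigl(2\log(2d)/N\bigr)^{1/4}+(6N)^{-1/2}.
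\]
Because $\Delta$ is truncated, high-probability bounds also transfer, with the failure probability added to $\Delta^2$. This includes the sparse lasso rates of \citet{bickel2009}.

\section{Scope and Boundary Cases}
\label{sec:scope}

If some $I_j$ is unbounded, the transducer remains monotone and calibrated, but it may place mass at $\pm\infty$. This already occurs for unpenalized least squares when the sample does not determine the prediction at $x$. Theorem~\ref{thm:accuracy} covers this case. Theorem~\ref{thm:existence} also covers indices that are not regular, for which a comparison can be tied on a whole interval.

Corollary~\ref{cor:jumps} uses one full fit and $n$ deleted fits, all shared across test objects. Each test object then needs at most $n$ convex programs. These are second-order cone programs for the lasso and linear programs for $\ell_1$-penalized quantile regression. The penalty is fixed in advance; tuning it on the same responses is not covered.

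The two converse results are for least squares. Theorem~\ref{thm:dichotomy} concerns monotonicity on every sample, as the definition of a predictive system requires. It does not exclude split systems, or monotonicity on favorable designs. Theorem~\ref{thm:unique} concerns rules that work for all convex penalties. A single penalty may admit other scores.

\section{Discussion}
\label{sec:discussion}

The known least-squares and kernel systems were derived from hat-matrix identities, but linearity of the fit is not what they depend on. For penalized least squares and scores that respect residual signs, convexity is both sufficient and necessary. The special role of studentization also has an explanation. When the residual curve is a straight line, the studentized residual orders observations by the signed area under it. When the curve bends, as it does for the lasso, the two orderings differ, and only the area remains valid for all convex penalties. With that score, any in-sample risk bound for a convex estimator under the noise model of Section~\ref{sec:accuracy} becomes an error bound for an exactly calibrated predictive distribution.

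\appendix

\section{Ties at Zero for Nondifferentiable Losses}
\label{app:ties}

Use the notation of the proof of Theorem~\ref{thm:existence}.

\begin{lemma}[Tie-breaking]
\label{lem:ties}
\begin{enumerate}[label=(\alph*)]
\item In Case~1, with $\{W<V\}\subseteq\{u<0\}$, if $g_N(a)=g_j(a)=0$ then $\chi_j(a)=-1$.
\item In Case~2, $\chi_j$ is nondecreasing on $M$. If $I^+$ is nonempty and $\chi_j=0$ on it, then $\chi_j\le0$ on $M$. If $I^-$ is nonempty and $\chi_j=0$ on it, then $\chi_j\ge0$ on $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose both gaps vanish at $t$, so that $W(0,t)=V$. The subdifferential $\partial W(0,t)$ is compact and convex. Its coordinate projections are intervals $[p_-,p_+]$ and $[q_-,q_+]$ whose endpoints are the one-sided partial derivatives \citep[Theorem~23.4]{rockafellar1970}. Both intervals contain zero. For such an interval, write $\kappa[p_-,p_+]=(p_++p_-)/(p_+-p_-)$, with $\kappa\{0\}=0$. Then
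\[
\chi_j(t)=\sgn\bigl(\kappa[q_-,q_+]-\kappa[p_-,p_+]\bigr).
\]

The function $\kappa$ is unchanged by positive scaling. Moreover, if $q_-\le p_-$ and $q_+\le p_+$, then $\kappa[q_-,q_+]\le\kappa[p_-,p_+]$, strictly if both hypotheses are strict. For nondegenerate intervals this amounts to comparing $q_+|p_-|$ with $p_+|q_-|$. If the $q$-interval is $\{0\}$ then $p_-=0$, and if the $p$-interval is $\{0\}$ then $q_+=0$, so the weak inequality holds in these cases too. Strict hypotheses exclude degenerate intervals.

Suppose now that $W(-\lambda h,t+h)\le V$ for some $\lambda,h>0$. Every $(p,q)\in\partial W(0,t)$ then satisfies $q\le\lambda p$. Evaluating at a subgradient with $p=p_-$, and at one with $q=q_+$, gives $q_-\le\lambda p_-$ and $q_+\le\lambda p_+$. Hence $\chi_j(t)\le0$. If $W(-\lambda h,t+h)<V$, all these inequalities are strict and $\chi_j(t)=-1$.

In (a), every point of $\{W<V\}$ has this form with $t=a$, which proves the claim. In (b), if $\chi_j=0$ on a nonempty $I^+$, then $g_j>0$ there. So $K$ contains a point with $u<0$ over $I^+$, and the preceding paragraph gives $\chi_j\le0$ on $M$. Reflection gives the statement for $I^-$.

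Finally, let $t<t'$ lie in $M$, and put
\[
Z=\{p:W(u,s)\ge V+pu\text{ for all }u,s\}.
\]
At either point, $(p,0)$ is a subgradient exactly when $p\in Z$. Thus $Z$ is a compact interval, and it contains zero because $V=\min W$. At $t'$ we have $q_-=0$. If also $q_+=0$, then $\partial W(0,t')=Z\times\{0\}$ and $\chi_j(t')=-\sgn\kappa(Z)$. If $q_+>0$, the candidate score is $1$. Then $\chi_j(t')=1$ unless $\kappa[p_-,p_+]=1$, in which case $\chi_j(t')=0$, $p_-=0$, and $\kappa(Z)\ge0$. In all cases $\chi_j(t')\ge-\sgn\kappa(Z)$. Reflection gives $\chi_j(t)\le-\sgn\kappa(Z)$, so $\chi_j(t)\le\chi_j(t')$.
\end{proof}

\section{Convex-Analytic Proof Details}
\label{app:convex}

A star denotes the convex conjugate. We use the standard fact that a closed proper convex function has an $L$-Lipschitz gradient exactly when its conjugate is $(1/L)$-strongly convex.

\subsection*{Proof of Lemma~\ref{lem:tilt}}

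A strict violation of convexity persists for $R_\eta=R+\frac\eta2\|\cdot\|^2$ when $\eta>0$ is small. Fix such an $\eta$. Each function $R_\eta-\langle v,\cdot\rangle$ has a minimizer. Suppose that it is always unique, and call it $\theta_v$. The map $v\mapsto\theta_v$ is locally bounded and has a closed graph, so it is continuous. It selects a subgradient of the finite convex function $h=R_\eta^*$. A continuous selection forces differentiability, so $\partial h(v)=\{\theta_v\}$.

If $\theta$ lies in the relative interior of $\operatorname{dom}h^*$, there is $v\in\partial h^*(\theta)$. Then $\theta=\theta_v$, and $h^*(\theta)=\langle v,\theta\rangle-h(v)=R_\eta(\theta)$. Approach any other point of $\operatorname{dom}h^*$ along a segment from the relative interior. The function $h^*$ is continuous along that segment \citep[Corollary~7.5.1]{rockafellar1970}, and $R_\eta$ is lower semicontinuous, so $R_\eta\le h^*$ there too. Since $h^*\le R_\eta$ everywhere, $R_\eta=h^*$ is convex, a contradiction. \qed

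\subsection*{Proof of Lemma~\ref{lem:realize}}

Take $\Theta=\R^N$ and $f_\theta(i)=\theta_i$. The function $W^*-\frac12\|\cdot\|^2$ is closed, proper, and convex. Let $R$ be its conjugate. The Moreau envelope $y\mapsto\min_\theta\{\frac12\|y-\theta\|^2+R(\theta)\}$ has conjugate $R^*+\frac12\|\cdot\|^2=W^*$, so it equals $W$. Writing $W$ as the conjugate of $W^*$ and exchanging suprema gives
\[
R(\theta)=\sup_y\bigl\{W(y)-\tfrac12\|y-\theta\|^2\bigr\}.
\]
Hence $R\ge W\ge0$, and $R$ is invariant under translations by $\ker P$.

For any sample $S$, let $E$ be the linear map that evaluates $\theta$ at its objects. Then $L_S$ is lower semicontinuous and invariant under $\ker P\cap\ker E$. It is coercive on the orthogonal complement of that subspace, because $R(\theta)\ge W_0(P\theta)$. So its minimum is attained. \qed

\subsection*{Proof of Lemma~\ref{lem:couple}}

Put $s_k=\phi_k(0)$, $p_0=\phi_1'(0)$, and $q_0=\phi_2'(0)$. Thus $0<s_1<s_2$ and $p_0,q_0>0$. Strong convexity of $\phi_k^*$ gives
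\begin{equation}
\label{eq:fenchel}
D_k(u,p):=\phi_k(u)+\phi_k^*(p)-pu\ge\tfrac12\bigl(\phi_k'(u)-p\bigr)^2,
\end{equation}
and $D_k(u,\phi_k'(u))=0$. The convex function $D_1(0,\cdot)$ equals $s_1$ at $0$ and vanishes at $p_0$, so it is at most $s_1$ on $[0,p_0]$. The function $D_2(0,\cdot)$ equals $s_2$ at $0$, is lower semicontinuous, and is nonincreasing on $(-\infty,q_0]$. Choose $0<q_1<q_2<q_0$ with $D_2(0,q_2)>s_1$. Let $\zeta:\R\to[0,p_0]$ be Lipschitz, with constant $\Lambda$, equal to $0$ on $(-\infty,q_1]$ and to $p_0$ on $[q_2,\infty)$.

At each point $z=(u,t)$ of the two coordinate axes, prescribe a value $w(z)=\phi_1(u)+\phi_2(t)$ and a gradient $\gamma(z)=(p,q)$, where
\[
q=\phi_2'(t),
\qquad
p=\begin{cases}\phi_1'(u),&t=0,\\ \zeta(q),&u=0.\end{cases}
\]
The definitions agree at the origin. We claim that for some $c>0$ and all $z,z'$ on the axes,
\begin{equation}
\label{eq:interpolation}
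w(z')-w(z)-\langle\gamma(z),z'-z\rangle\ge c\,\|\gamma(z')-\gamma(z)\|^2.
\end{equation}
Write $z'=(u',t')$ and $\gamma(z')=(p',q')$. The left side equals $D_1(u',p)-D_1(u,p)+D_2(t',q)$. The following cases cover all pairs, and each uses \eqref{eq:fenchel}.
\begin{enumerate}
\item If $u=u'=0$, it is at least $\frac12(q'-q)^2$, while $|p'-p|\le\Lambda|q'-q|$.
\item If $t=0$ and $u'=0$, it is at least $\frac12(p_0-p)^2+\frac12(q'-q)^2$, while $|p'-p|\le|p_0-p|+\Lambda|q'-q|$.
\item If $t'=0$ and $q\ge q_2$, then $p=\phi_1'(u)$ and $D_1(u,p)=0$. The left side is at least $\frac12\|\gamma(z')-\gamma(z)\|^2$.
\item If $t'=0$ and $q<q_2$, then $u=0$ and $D_1(0,p)\le s_1\le\nu D_2(0,q)$, where $\nu=s_1/D_2(0,q_2)<1$. The left side is at least $\frac{1-\nu}2\|\gamma(z')-\gamma(z)\|^2$.
\end{enumerate}

Inequality \eqref{eq:interpolation} is the interpolation condition of \citet{taylor2017} and \citet{azagra2017}, and the extension can be written down directly. Define
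\[
H(b)=\sup_z\bigl\{\langle b,z\rangle-w(z)+c\|b-\gamma(z)\|^2\bigr\},\qquad b\in\R^2,
\]
with $z$ ranging over the axes. This function is closed and $2c$-strongly convex. It satisfies $H(b)\ge\langle b,z\rangle-w(z)$, with equality at $b=\gamma(z)$ by \eqref{eq:interpolation}. Hence $W_0=H^*$ has a Lipschitz gradient, and $W_0=w$ and $\nabla W_0=\gamma$ on the axes.

Since the $\phi_k$ are coercive, the prescribed gradients include $(p_0,q_0)$, a point $(p,q_0)$ with $p<0$, and a point $(0,q)$ with $q<0$. Their convex hull contains the origin in its interior, so $W_0$ is coercive. Add a constant to make it nonnegative. By the intermediate value theorem there is $t_0<0$ with $\phi_2'(t_0)=q_1$, and then $\nabla W_0(0,t_0)=(0,q_1)$. \qed

\end{document}
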